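# Limits of Semidefinite Cuts for Polynomial Programs with Non-Intersecting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed set $\mathcal F\subseteq\mathbb R^n$, let $\overline{\mathcal C}_d(\mathcal F)$ be the closed convex hull of its image under the monomials of degree at most $d$. Joyce and Yang proved that a non-intersecting quadratic constraint with nonzero Hessian changes $\overline{\mathcal C}_2(\mathcal F)$ by one linear inequality. We ask whether, in higher degree, semidefinite constraints of any size can take the place of this inequality. Let $\mathcal G$ arise from $\mathcal F$ by deleting an open ellipsoid whose boundary meets the interior of $\mathcal F$. We prove that no semidefinite representable set $\mathcal K$ satisfies $\overline{\mathcal C}_d(\mathcal G)=\overline{\mathcal C}_d(\mathcal F)\cap\mathcal K$ if $n\ge2$ and $d\ge4$, or if $n\ge4$, $d=3$ and $\mathcal F$ is compact. In the first case, every such relaxation leaves an absolute positive fraction of the optimality gap open for some quartic objective. In particular, the bivariate quartics that are nonnegative outside a disk do not form a spectrahedral shadow, although those nonnegative on the whole plane do.

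**Keywords:** Convex hull, Hollow, Spectrahedral shadow, Sum of squares, Polynomial optimization

## 1 Introduction

Let $m_d(x)$ be the vector of nonconstant monomials of degree at most $d$ in $x\in\mathbb R^n$. For a nonempty closed set $\mathcal F\subseteq\mathbb R^n$, define

$$\overline{\mathcal C}_d(\mathcal F):=\overline{\operatorname{conv}}\,\{m_d(x)\mid x\in\mathcal F\}.$$

Each polynomial $q$ of degree at most $d$ determines an affine function $\hat q$ with $\hat q(m_d(x))=q(x)$, and

$$\inf\{q(x)\mid x\in\mathcal F\}=\inf\{\hat q(z)\mid z\in\overline{\mathcal C}_d(\mathcal F)\}.$$

The problem on the right is a semidefinite program when the hull is *semidefinite representable*. This means that it is an affine image of an affine slice of a positive semidefinite cone. Such sets are also called spectrahedral shadows.

Suppose that one constraint is added, giving

$$\mathcal H:=\{x\mid h(x)\le0\},\qquad \mathcal G:=\mathcal F\cap\mathcal H,$$

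where $h$ is a polynomial and $\emptyset\ne\mathcal H\ne\mathbb R^n$. The constraint is *non-intersecting* if every zero of $h$ lies in $\mathcal F$. Joyce and Yang [8, Theorem 1] proved that if $h$ is a non-intersecting quadratic with nonzero Hessian, then

$$\overline{\mathcal C}_2(\mathcal G)=\overline{\mathcal C}_2(\mathcal F)\cap\{z\mid \hat h(z)\le0\}. \tag{1}$$

Their theorem extends the result of Yang, Anstreicher and Burer [16] on bounded sets with ellipsoidal hollows. Further exactness results of this kind appear in [9]. Zhang, Ouyang and Yang [17] recently gave a semidefinite representation for the planar example left open in [8]. All of these results concern $d=2$.

This paper studies how far (1) extends in the degree. We take $\overline{\mathcal C}_d(\mathcal F)$ as given, whether or not it is tractable, and ask only for

$$\overline{\mathcal C}_d(\mathcal G)=\overline{\mathcal C}_d(\mathcal F)\cap\mathcal K\quad\text{with $\mathcal K$ semidefinite representable.} \tag{2}$$

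The set $\mathcal K$ may depend on both $\mathcal F$ and $\mathcal H$, and its description may use any number of auxiliary variables. Our main result needs one local hypothesis.

**Assumption 1** (concave boundary point). There are $\bar x\in\operatorname{int}(\mathcal F)$ and $\xi\in\mathbb R^n$ with

$$h(\bar x)=0,\qquad \nabla h(\bar x)\ne0,\qquad \nabla h(\bar x)^T\xi=0,\qquad \xi^T\nabla^2h(\bar x)\,\xi<0.$$

The assumption forces $n\ge2$. For $n\ge2$, it holds whenever $\mathcal H$ is the complement of an open ellipsoid whose boundary meets $\operatorname{int}(\mathcal F)$. It therefore covers a non-intersecting ellipsoidal hollow placed inside $\mathcal F$.

We prove the following.

- Under Assumption 1, (2) fails for every $d\ge4$. Moreover, there is an absolute constant $\theta>0$ such that, for each relaxation $\overline{\mathcal C}_d(\mathcal F)\cap\mathcal K$, some quartic objective has at least a fraction $\theta$ of its gap left open (Theorem 1). The gap is the difference between the optimal values over $\mathcal G$ and $\mathcal F$.
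- For an ellipsoidal hollow whose boundary meets $\operatorname{int}(\mathcal F)$, (2) already fails for $d=3$ if $n\ge4$ and $\mathcal F$ is compact (Theorem 2).
- If $\mathcal G$ is $\mathbb R^n$ with a finite, nonempty family of disjoint open ellipsoids deleted, then $\overline{\mathcal C}_d(\mathcal G)$ is semidefinite representable exactly when $n=1$ or $d\le3$ (Corollary 2).

We do not decide the case $d=3$, $n\in\{2,3\}$ for compact $\mathcal F$.

The closest earlier lower bound is due to Scheiderer [14]. He proved that $\overline{\mathcal C}_d(S)$ is not semidefinite representable when $S$ is semialgebraic with nonempty interior and either $n\ge3$, $d\ge4$, or $n=2$, $d\ge6$. His obstructions are polynomials nonnegative on all of $\mathbb R^n$. These are already valid for $\overline{\mathcal C}_d(\mathcal F)$, so they do not rule out (2).

That result also leaves planar quartics untouched. There, $\overline{\mathcal C}_4(\mathbb R^2)$ is semidefinite representable by Hilbert's theorem [6], and so is the hull of every algebraic curve [13]. The obstruction found here involves the boundary curve together with a nearby parallel curve.

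Our proofs follow the strategy of [14], in the elementary form given by Fawzi [4]: a semidefinite representation yields sums of squares of semialgebraic functions, and these become polynomial sums of squares under rescaling. A similar rescaling was used by Reznick [11]. We rescale at a boundary point, where fractional powers of the distance to the boundary can occur. We thus need a polynomial that fails to be a sum of squares after every power substitution in that distance. Power substitutions play a related role in the work of Bodirsky, Kummer and Thom [2] on the copositive cone.

Section 2 develops the local tools and constructs two explicit polynomials. Section 3 proves the theorems and their corollaries. Section 4 gives examples, and Section 5 lists open cases.

**Notation and standard facts.** We write $\mathcal S^k_+$ for the positive semidefinite cone and $\bullet$ for the trace inner product. For a vector space $\mathcal U$ of functions, $\Sigma(\mathcal U)$ is the set of finite sums of squares of its elements. A polynomial is *sos* if it is a sum of squares of real polynomials. We use the following facts.

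- Every nonnegative polynomial of degree at most four in two variables is sos [6].
- Semialgebraic surjections have semialgebraic sections. A semialgebraic function on an open set satisfies a nonzero polynomial equation and is analytic off a proper algebraic subset [1].
- Finite intersections, affine preimages and dual cones of semidefinite representable sets are semidefinite representable [10].

## 2 Sums of squares near a boundary point

The first lemma is a form of the factorization theorem of [5]; see also [4, 14].

**Lemma 1.** *Let $S\subseteq\mathbb R^n$ be nonempty and semialgebraic, and let $\mathcal K\supseteq m_d(S)$ be semidefinite representable. There is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $S$ such that $q|_S\in\Sigma(\mathcal U)$ whenever $\hat q\ge0$ on $\mathcal K$.*

*Proof.* Write $\mathcal K=\pi(\mathcal A\cap\mathcal S^k_+)$ with $\mathcal A$ an affine space and $\pi$ an affine map. By restricting to the range of a feasible matrix of maximum rank, we may assume that $\mathcal A$ contains a positive definite matrix. Choose a semialgebraic map $Y:S\to\mathcal A\cap\mathcal S^k_+$ with $\pi(Y(x))=m_d(x)$. Let $\mathcal U$ be spanned by $1$ and the entries of $Y(x)^{1/2}$.

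If $\hat q\ge0$ on $\mathcal K$, strong duality gives $c\ge0$ and $Z\succeq0$ with $\hat q(\pi(Y))=c+Z\bullet Y$ on $\mathcal A$. Hence $q(x)=c+\|Z^{1/2}Y(x)^{1/2}\|_F^2$ on $S$. □

The functions in $\mathcal U$ need not be smooth up to the boundary of $S$. The next lemma, a version of Puiseux's theorem with a parameter, describes their behavior there.

**Lemma 2.** *Let $I$ be an open interval, and let $\mathcal U$ be a finite-dimensional space of bounded semialgebraic functions on $I\times(0,\delta)$. There are $a\in I$ and an integer $N\ge1$ such that, for each $u\in\mathcal U$, the function $u(a+t,s^N)$ is given by a convergent real power series in $(t,s)$ for small $|t|$ and small $s>0$.*

*Proof.* Let $u$ belong to a fixed basis of $\mathcal U$. There are nonzero polynomials $R(t,v,T)$ and $\Delta(t,v)$ with two properties. Off the zero set of $\Delta$, the function $u$ is continuous and satisfies $R(t,v,u)=0$. The leading coefficient and the discriminant of $R$ in $T$ both divide $\Delta$.

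Write $\Delta=v^k\Delta_0$ with $\Delta_0(t,0)\not\equiv0$. Choose $a\in I$ so that $\Delta_0(a,0)\ne0$ for every basis element.

Take a small complex bidisc about $(a,0)$ and remove $\{v=0\}$. Over this set the roots of $R$ form a finite unbranched covering. The fundamental group of the set is $\mathbb Z$. After a substitution $v=s^N$, with one $N$ for the whole basis, the roots are therefore single-valued and holomorphic, with at most poles along $s=0$.

By continuity, $u$ agrees with one root on the real part where $s>0$. Its Laurent coefficients are thus real, and boundedness makes those of negative order vanish. □

**Lemma 3.** *Let $\mathcal U$ be a finite-dimensional space of convergent real power series in $z\in\mathbb R^k$. Fix positive weights $\omega_i$ and put $\delta_\varepsilon z:=(\varepsilon^{\omega_1}z_1,\dots,\varepsilon^{\omega_k}z_k)$. Let $f_\varepsilon\in\Sigma(\mathcal U)$ along a sequence $\varepsilon\downarrow0$. If $f_\varepsilon(\delta_\varepsilon z)$ converges to a polynomial $f(z)$ at every point of a nonempty open set, then $f$ is sos.*

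*Proof.* Filter $\mathcal U$ by weighted order of vanishing, and choose a basis $u_1,\dots,u_r$ compatible with the filtration. Let $\bar u_j$ be the lowest weighted homogeneous part of $u_j$, of weighted degree $d_j$. The polynomials $\bar u_j$ are linearly independent, and

$$U_\varepsilon(z):=\big(\varepsilon^{-d_j}u_j(\delta_\varepsilon z)\big)_j\longrightarrow \bar U(z):=\big(\bar u_j(z)\big)_j .$$

Write $f_\varepsilon(\delta_\varepsilon z)=U_\varepsilon(z)^TQ_\varepsilon U_\varepsilon(z)$ with $Q_\varepsilon\succeq0$. Choose $r$ points of the open set at which the values of $\bar U$ form a basis of $\mathbb R^r$. Evaluation at these points shows that the matrices $Q_\varepsilon$ stay bounded. Any limit point $Q\succeq0$ satisfies $f=\bar U^TQ\bar U$. □

### 2.1 Two nonnegative polynomials

The local model of a concave boundary point is the region $y\le t^2$. Define

$$p(t,y):=4y^2(y-1)^2+(t^2-y)\big(4(t+y-1)^2-y^2\big). \tag{3}$$

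**Lemma 4.** *The set $\{p<0\}$ is nonempty, bounded, and contained in $\{y>t^2\}$.*

*Proof.* Put $v:=t^2-y$, $A:=4(y-1)^2-v$ and $B:=4(t+y-1)^2-y^2$. Expansion gives

$$p=4y^2(y-1)^2+vB=y^2A+4v(t+y-1)^2$$

and

$$2A+B=2(t+2y-2)^2+3(y-1)^2+1.$$

At every point, one of $A$ and $B$ is positive. The matching expression for $p$ shows that $p\ge0$ when $v\ge0$.

On $\{y>t^2\}$ we have $|v|\le y$ and $|t|\le\sqrt y$. Thus $p=4y^4+O(y^3)$ there as $y\to\infty$, which gives boundedness. Finally, $p(3/4,1)=-35/64$. □

Call a pair $(f_0,f_1)$ of univariate polynomials *linked* if there are polynomial maps $g_0,g_1:\mathbb R\to\mathbb R^r$ of degree at most four with

$$f_0=\|g_0\|^2,\qquad f_1=\|g_1\|^2,\qquad \deg(g_0-g_1)\le2.$$

There are ten coefficient vectors, so we may always take $r=10$. Bounds on the coefficients of $f_0,f_1$ bound those of $g_0,g_1$. Hence the set of linked pairs is closed.

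**Lemma 5.** *Let $q(t,y)$ have degree at most four. If $q(t,t^2-s^N)$ is sos in $\mathbb R[t,s]$ for some $N\ge1$, then $\big(q(t,t^2),\,q(t,t^2-1)\big)$ is linked.*

*Proof.* Write $q(t,t^2-s^N)=\|g(t,s)\|^2$ with $g$ a polynomial map. Its degree in $t$ is at most four. With $y:=t^2-s^N$, we can therefore write

$$g=\alpha(s)\,y^2+\beta(s)\,ty+a(s)\,y+b(s)\,t+c(s)$$

for vector polynomials $\alpha,\beta,a,b,c$. The coefficients of $t^4$ and $t^3$ in $g$ are $\alpha$ and $\beta$. It suffices to show that both are constant, since we can then take $g_j:=g(\cdot,j)$.

Comparing coefficients of $t^8$ shows that $\|\alpha(s)\|^2$ is the coefficient of $y^4$ in $q$. So $\alpha$ is bounded, and hence constant.

Since $\deg q\le4$, there is $C$ with $\|g(\pm t,s)\|\le C(1+t^2+y^2)$. Taking the odd part in $t$ gives

$$|t|\,\|\beta(s)y+b(s)\|\le C(1+t^2+y^2).$$

Let $s\ge1$ and $v:=s^N$. The choices $t^2=v$ and $t^2=v+\sqrt v$ give, respectively,

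$$\|b(s)\|\le2C\sqrt v,\qquad \|\beta(s)\sqrt v+b(s)\|\le4C\sqrt v.$$

Thus $\|\beta(s)\|\le6C$ for all $s\ge1$, and $\beta$ is constant. □

**Proposition 1.** *There is $\gamma>0$ such that, for every $N\ge1$, the polynomial $p(t,t^2-s^N)+\gamma$ is not sos.*

*Proof.* We show that the pair $f_0(t):=p(t,t^2)$, $f_1(t):=p(t,t^2-1)$ is not linked. By closedness, $(f_0+\gamma,f_1+\gamma)$ is then not linked for some $\gamma>0$, and Lemma 5 finishes the proof.

By (3), $f_0=r_0^2$ and $f_1=r_1^2+B_1$, where

$$r_0=2t^2(t^2-1),\qquad r_1=2(t^2-1)(t^2-2),\qquad B_1=(t-1)^2(t+3)(3t+5).$$

Suppose that $g_0,g_1$ link the pair. The map $g_0$ vanishes at $\pm1$ and to order two at $0$. Since its degree is at most four, $g_0=r_0e$ for a unit vector $e$.

Write $g_1=\rho e+k$ with $k(t)\perp e$. The linking condition shows that $\rho$ has leading term $2t^4$ and that $\deg k\le2$. Now

$$(\rho-r_1)(\rho+r_1)=B_1-\|k\|^2.$$

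The right side has degree at most four, while $\rho+r_1$ has degree exactly four. Hence $\rho-r_1$ is constant. Since $f_1(1)=0$, we have $\rho(1)=0=r_1(1)$, so $\rho=r_1$. It follows that $B_1=\|k\|^2$, which contradicts $B_1(-2)=-9$. □

The constant $\gamma$ does not depend on $N$. This is what makes the bound in Theorem 1 independent of the size of the relaxation.

For cubics we need a second polynomial. Its construction is modeled on the quaternary quartic of Choi and Lam [3].

**Proposition 2.** *There is a nonnegative quartic $f$ on $\mathbb R^3$ that is not sos and whose homogeneous part of degree four is divisible by $\|z\|^2$.*

*Proof.* For $1\le i<j\le3$, let $k$ be the remaining index and put $b_{ij}:=(i-j)^2/(ij)$. Define

$$r(w):=(\|w\|^2-6)^2+\sum_{i<j}b_{ij}(w_iw_j-w_k)^2 .$$

Its part of degree four is $\big(\sum_i i\,w_i^2\big)\big(\sum_i w_i^2/i\big)$. In the variables $z_i=\sqrt i\,w_i$, this is divisible by $\|z\|^2$.

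If $w_iw_j=w_k$ for all three pairs, then the $w_i^2$ are equal to a common value $\rho$ with $\rho^2=\rho$. In that case $\|w\|^2\in\{0,3\}$. So $r$ has no real zero, and since it is coercive, $\eta:=\min r>0$.

Define a linear functional on polynomials of degree at most four by

$$L(1)=1,\qquad L(w_i^2)=L(w_1w_2w_3)=L(w_i^2w_j^2)=2\quad(i\ne j),\qquad L(w_i^4)=8,$$

with $L=0$ on all other monomials. The form $g\mapsto L(g^2)$ on quadratics is block diagonal for the groups $\{1,w_1^2,w_2^2,w_3^2\}$ and $\{w_k,w_iw_j\}$. On these blocks,

$$L\Big(\big(c_0+\sum_ic_iw_i^2\big)^2\Big)=\Big(c_0+2\sum_ic_i\Big)^2+2\sum_{i<j}(c_i-c_j)^2,$$

$$L\big((aw_k+bw_iw_j)^2\big)=2(a+b)^2.$$

Thus $L$ is nonnegative on squares and $L(r)=0$. The polynomial $f:=r-\eta$ is nonnegative and has $L(f)<0$, so it is not sos. □

## 3 The lower bounds

We first separate the contributions of $\overline{\mathcal C}_d(\mathcal F)$ and $\mathcal K$ to a valid inequality.

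**Lemma 6.** *Suppose that $\mathcal G$ has nonempty interior and that $\mathcal K\supseteq m_d(\mathcal G)$ is convex. If $\hat q\ge0$ on $\overline{\mathcal C}_d(\mathcal F)\cap\mathcal K$, then $q=q'+q''$ for polynomials of degree at most $d$ with $q'\ge0$ on $\mathcal F$ and $\hat q''\ge0$ on $\mathcal K$.*

*Proof.* No nonzero polynomial vanishes on $\mathcal G$, so $\operatorname{conv}m_d(\mathcal G)$ has nonempty interior. The two convex sets therefore share an interior point. By [12, Corollary 16.4.1], the infimum of $\hat q$ over their intersection equals the attained maximum of

$$\inf_{\overline{\mathcal C}_d(\mathcal F)}\hat q'+\inf_{\mathcal K}\hat q''$$

over all decompositions $\hat q=\hat q'+\hat q''$. Moving a constant between the two terms makes both infima nonnegative. □

**Theorem 1.** *There is an absolute constant $\theta>0$ with the following property. Suppose that Assumption 1 holds, that $d\ge4$, and that $\mathcal K\supseteq m_d(\mathcal G)$ is semidefinite representable. Then some quartic $q$ satisfies*

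$$\min_{\mathcal F}q=-1,\qquad \inf_{\mathcal G}q\ge0,\qquad \inf\{\hat q(z)\mid z\in\overline{\mathcal C}_d(\mathcal F)\cap\mathcal K\}\le-\theta .$$

*In particular, (2) fails.*

*Proof.* By Lemma 4, $\mu:=-\min p$ exists and is positive. Set $\theta:=\gamma/\mu$, with $\gamma$ from Proposition 1.

*Step 1: choosing a boundary point.* An affine change of variables induces an affine isomorphism of the lifted space, so such changes are harmless. Choose coordinates $(t,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ centered at $\bar x$, with the first two axes along $\xi$ and $\nabla h(\bar x)$.

Near the origin of the plane $w=0$, all points belong to $\mathcal F$. By the implicit function theorem, $\mathcal G$ is given there by $y\le\psi(t)$, where $\psi$ is analytic and semialgebraic. Assumption 1 gives $\psi''>0$ near $0$. For a small interval $I$ about $0$ and a small $\delta>0$, the set

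$$S:=\{(t,\psi(t)-v,0)\mid t\in I,\ 0<v<\delta\}$$

is a bounded semialgebraic subset of $\mathcal G$.

Let $\mathcal U$ be the space that Lemma 1 gives for $S$ and $\mathcal K$. Polynomials are bounded on $S$, so only bounded elements of $\mathcal U$ occur in the representations of that lemma. We replace $\mathcal U$ by its subspace of bounded elements. Lemma 2, in the coordinates $(t,v)$, now gives $a\in I$ and $N\ge1$.

Translate the point $(a,\psi(a),0)$ to the origin, then shear and rescale $y$, so that

$$\psi(t)=t^2+O(t^3).$$

This only multiplies $v$ by a positive constant. Hence each element of $\mathcal U$, evaluated at $(t,\psi(t)-s^N,0)$, is a convergent power series in $(t,s)$.

*Step 2: the objectives.* Define

$$p_\varepsilon(t,y):=p\big(t/\varepsilon,\ y/\varepsilon^2-\sqrt\varepsilon\big).$$

The closure $\mathcal N$ of $\{p<0\}$ is a compact subset of $\{y\ge t^2\}$. The closure of $\{p_\varepsilon<0\}$ is

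$$\mathcal N_\varepsilon=\{(\varepsilon t,\ \varepsilon^2y+\varepsilon^{5/2})\mid(t,y)\in\mathcal N\}.$$

We have $\psi(\varepsilon t)=\varepsilon^2t^2+O(\varepsilon^3)$ uniformly on $\mathcal N$. For small $\varepsilon$, the compact set $\mathcal N_\varepsilon\times\{0\}$ therefore lies in $\mathcal F$ and misses the closed set $\mathcal G$.

Put $q_\varepsilon:=p_\varepsilon(t,y)+M_\varepsilon\|w\|^2$. It can be negative only where $(t,y)\in\mathcal N_\varepsilon$ and $\|w\|^2<\mu/M_\varepsilon$. For $M_\varepsilon$ large enough,

$$q_\varepsilon\ge0\ \text{ on }\mathcal G,\qquad \min_{\mathcal F}q_\varepsilon=-\mu.$$

We claim that $q:=q_\varepsilon/\mu$ has the required properties for some small $\varepsilon$. Otherwise, $\hat q_\varepsilon+\gamma\ge0$ on $\overline{\mathcal C}_d(\mathcal F)\cap\mathcal K$ along a sequence $\varepsilon\downarrow0$. The set $\mathcal G$ has interior points near $\bar x$, so Lemmas 6 and 1 give

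$$q_\varepsilon+\gamma=q'_\varepsilon+q''_\varepsilon,\qquad q'_\varepsilon\ge0\text{ on }\mathcal F,\qquad q''_\varepsilon|_S\in\Sigma(\mathcal U). \tag{4}$$

*Step 3: the limit of the first term.* Let $P_\varepsilon(t,y):=q'_\varepsilon(\varepsilon t,\varepsilon^2y,0)$. At each fixed point of $\mathbb R^2$, we have $P_\varepsilon\ge0$ for small $\varepsilon$. If also $y<t^2$, then $(\varepsilon t,\varepsilon^2y,0)\in S$ for small $\varepsilon$, and (4) yields

$$0\le P_\varepsilon(t,y)\le p(t,y-\sqrt\varepsilon)+\gamma .$$

Finitely many points of $\{y<t^2\}$ determine a polynomial of degree at most $d$. The coefficients of $P_\varepsilon$ are therefore bounded, and a subsequence converges to a polynomial $P$.

This polynomial is nonnegative on $\mathbb R^2$ and satisfies $P\le p+\gamma$ on the half-plane $y<0$. These two bounds force $\deg P\le4$. By Hilbert's theorem, $P$ is sos.

*Step 4: the limit of the second term.* Let $f_\varepsilon(t,s):=q''_\varepsilon(t,\psi(t)-s^N,0)$. By (4) and Step 1, all $f_\varepsilon$ are sums of squares from one finite-dimensional space of convergent power series. Along the subsequence from Step 3,

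$$f_\varepsilon(\varepsilon t,\varepsilon^{2/N}s)\longrightarrow p(t,t^2-s^N)+\gamma-P(t,t^2-s^N).$$

The limit is sos by Lemma 3. Adding the sos polynomial $P(t,t^2-s^N)$ shows that $p(t,t^2-s^N)+\gamma$ is sos. This contradicts Proposition 1. □

In degree three we argue on the boundary of the hollow itself, which requires more dimensions.

**Theorem 2.** *Let $n\ge4$ and let $\mathcal F$ be compact. Let $\mathcal H$ be the complement of an open ellipsoid $E$ whose boundary meets $\operatorname{int}(\mathcal F)$. Then (2) fails for $d=3$.*

*Proof.* Suppose that (2) holds, so that $\mathcal K\supseteq m_3(\mathcal G)$. We may assume that $E$ is a ball of diameter one. Choose a four-dimensional affine subspace through its center and through a point of $\operatorname{bd}(E)\cap\operatorname{int}(\mathcal F)$. It meets $\operatorname{bd}(E)$ in a three-dimensional sphere $\Gamma$.

Let $S\subseteq\operatorname{int}(\mathcal F)$ be an open cap of $\Gamma$, and take $\mathcal U$ from Lemma 1. Choose a point of $S$ near which all elements of $\mathcal U$ are analytic. After a rigid motion, this point is the origin, $E=\{\|x\|^2<x_4\}$, and the subspace is $x_5=\dots=x_n=0$. The map

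$$\sigma(z):=\frac{(z,\|z\|^2,0)}{1+\|z\|^2},\qquad z\in\mathbb R^3,$$

parametrizes all but one point of $\Gamma$.

Under $\sigma$, the affine functions $1-x_4,x_1,x_2,x_3,x_4$ become $1,z_1,z_2,z_3,\|z\|^2$, each divided by $1+\|z\|^2$. Let $f$ be the polynomial of Proposition 2. Each $f(z/\varepsilon)$ is a linear combination of products of three of these numerators. So there is a polynomial $c_\varepsilon$ of degree at most three with

$$c_\varepsilon(\sigma(z))=\frac{f(z/\varepsilon)}{(1+\|z\|^2)^3}.$$

In particular, $c_\varepsilon\ge0$ on $\Gamma$.

The quadratic $\chi:=\|x\|^2-x_4+\sum_{i\ge5}x_i^2$ is nonnegative on $\mathcal H$, and its zeros in $\mathcal H$ are exactly the points of $\Gamma$. Since $\mathcal G$ is compact,

$$q_\varepsilon:=c_\varepsilon+\varepsilon+M_\varepsilon\chi$$

is nonnegative on $\mathcal G$ for large $M_\varepsilon$. Also $q_\varepsilon(\sigma(\varepsilon z))\to f(z)$ for every $z$. By (2) and Lemmas 6 and 1, we can write $q_\varepsilon=q'_\varepsilon+q''_\varepsilon$ with $q'_\varepsilon\ge0$ on $\mathcal F$ and $q''_\varepsilon|_S\in\Sigma(\mathcal U)$.

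Put $P_\varepsilon(z,y):=q'_\varepsilon(\varepsilon z,\varepsilon^2y,0)$. It is nonnegative at each fixed point of $\mathbb R^4$ for small $\varepsilon$. For fixed $z$ and small $\varepsilon$,

$$0\le P_\varepsilon\!\left(\frac{(z,\|z\|^2)}{1+\varepsilon^2\|z\|^2}\right)\le q_\varepsilon(\sigma(\varepsilon z)). \tag{5}$$

We claim that the coefficients of $P_\varepsilon$ stay bounded as $\varepsilon\downarrow0$. Otherwise, normalizing and passing to a limit gives a nonzero, nonnegative polynomial of degree at most three. By (5), it vanishes on the paraboloid $y=\|z\|^2$. But such a polynomial has degree at most two and is a sum of squares of affine functions, so its zeros lie in a hyperplane. This proves the claim.

A subsequence of $P_\varepsilon$ thus converges to a nonnegative polynomial $P$ of degree at most three, which is sos. Along it,

$$q''_\varepsilon(\sigma(\varepsilon z))\longrightarrow f(z)-P(z,\|z\|^2).$$

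The limit is sos by Lemma 3. Hence $f$ is sos, which contradicts Proposition 2. □

The interior hypothesis in the two theorems cannot simply be omitted: if $\mathcal F=\operatorname{bd}(\mathcal H)$, then $\mathcal G=\mathcal F$ and (2) is trivial. Corollary 2 below shows that compactness cannot be omitted from Theorem 2.

**Corollary 1.** *Suppose that Assumption 1 holds and $d\ge4$, or that the hypotheses of Theorem 2 hold and $d=3$. Then $\overline{\mathcal C}_d(\mathcal G)$ is not semidefinite representable. Neither is the cone of polynomials of degree at most $d$ that are nonnegative on $\mathcal G$.*

*Proof.* If the hull were semidefinite representable, it could serve as $\mathcal K$ in (2). The hull is an affine slice of the dual of the stated cone, so the second claim follows from the first. □

**Corollary 2.** *Let $\mathcal G:=\mathbb R^n\setminus(E_1\cup\dots\cup E_\ell)$, where $\ell\ge1$ and the $E_i$ are disjoint open ellipsoids. For $d\ge2$, the following are equivalent.*

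1. *$\overline{\mathcal C}_d(\mathcal G)$ is semidefinite representable.*
2. *$\overline{\mathcal C}_d(\mathcal G)=\overline{\mathcal C}_d(\mathbb R^n)\cap\mathcal K$ for some semidefinite representable $\mathcal K$.*
3. *$n=1$ or $d\le3$.*

*Proof.* Statement 1 implies statement 2 by taking $\mathcal K=\overline{\mathcal C}_d(\mathcal G)$.

Suppose that statement 2 holds with $n\ge2$ and $d\ge4$. Put $\mathcal F:=\mathbb R^n\setminus\bigcup_{i\ge2}E_i$ and $\mathcal H:=\mathbb R^n\setminus E_1$. Since $\mathcal G\subseteq\mathcal F\subseteq\mathbb R^n$, equation (2) holds as well. By strict convexity, the closures of two of the ellipsoids share at most one point. So $\operatorname{bd}(E_1)$ meets $\operatorname{int}(\mathcal F)$, which contradicts Theorem 1.

It remains to show that statement 3 implies statement 1.

- For $d=2$, apply (1) once for each ellipsoid, starting from $\overline{\mathcal C}_2(\mathbb R^n)=\{(x,X)\mid X\succeq xx^T\}$.
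- For $d=3$, a polynomial of degree at most three that is nonnegative outside a bounded set has degree at most two. Thus $\overline{\mathcal C}_3(\mathcal G)$ is the product of $\overline{\mathcal C}_2(\mathcal G)$ with a linear space.
- For $n=1$, the set $\mathcal G$ is a finite union of closed intervals, possibly unbounded or reduced to points. The classical weighted sos descriptions make the nonnegative polynomials of degree at most $d$ on each interval a semidefinite representable cone. Intersecting these cones and dualizing gives statement 1. □

## 4 Examples

**Example 1** (the plane without a disk). Let $\mathcal F=\mathbb R^2$ and $\mathcal G=\{\|x\|\ge1\}$. This is the feasible set of the facility location problem in [8, Example 4] with one forbidden region. By (1),

$$\overline{\mathcal C}_2(\mathcal G)=\{(x,X)\mid X\succeq xx^T,\ \operatorname{tr}X\ge1\}.$$

By Hilbert's theorem, $\overline{\mathcal C}_4(\mathbb R^2)$ is described by one $6\times6$ linear matrix inequality. Yet $\overline{\mathcal C}_4(\mathcal G)$ has no semidefinite representation, by Corollary 1. So a single non-intersecting quadratic constraint can destroy semidefinite representability.

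Each fixed level of the moment hierarchy defines a semidefinite representable $\mathcal K$, also after finitely many redundant constraints are added. Theorem 1 gives a quartic on which that level closes at most a fraction $1-\theta$ of the gap. The quartic depends on the level, but $\theta$ does not.

**Example 2** (two subsets of the quadrant). Let $\mathcal F=\mathbb R^2_+$.

The parabolic hollow of [8, Example 2] has $h=-(x_1-x_2)^2+2x_2-1$. It satisfies Assumption 1 with $\bar x=(1/2,1/2)$ and $\xi=(1,0)$.

The bilinear constraint raised at the end of [8] has $h=x_1x_2-1$. It satisfies Assumption 1 with $\bar x=(1,1)$ and $\xi=(1,-1)$.

In both cases $\overline{\mathcal C}_2(\mathcal G)$ is semidefinite representable, by [8] and [17] respectively. In both cases $\overline{\mathcal C}_d(\mathcal G)$ is not, for every $d\ge4$.

**Example 3** (Chebyshev bounds). Sharp lower bounds on the probability of an open ellipsoid, given the mean and covariance, can be computed by a semidefinite program [15]. Consider the planar analogue with moments up to order four:

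$$\beta(z):=\inf\{\Pr(\|X\|<1)\mid \mathbb E\,m_4(X)=z\},$$

where $X$ ranges over random vectors in $\mathbb R^2$. The epigraph of $\beta$ is not semidefinite representable.

If it were, then $\mathcal K:=\{\beta\le0\}$ would be a semidefinite representable set containing $m_4(\mathcal G)$, with $\mathcal G$ as in Example 1. The quartic from Theorem 1 satisfies $q\ge0$ outside the open disk and $q\ge-1$ inside it. Hence $\hat q(z)\ge-\beta(z)\ge0$ on $\mathcal K$, which contradicts that theorem.

## 5 Conclusion

For an ellipsoidal hollow inside $\mathcal F$, the single linear cut of Joyce and Yang has no semidefinite substitute when $n\ge2$ and $d\ge4$, even if the hull of $\mathcal F$ is known exactly. When $\mathcal F$ is compact and $n\ge4$, the same holds for $d=3$, so degree two is the exact limit of their theorem in that setting.

Three questions remain open here.

1. Does (2) hold for $d=3$ and $n\in\{2,3\}$ when $\mathcal F$ is, say, a ball containing the hollow? Hildebrand [7] showed that the nonnegative cubics on the two-dimensional sphere are semidefinite representable. An obstruction for $n=3$ would therefore have to use more than the boundary of the hollow.
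2. Is the quartic hull of the disk itself semidefinite representable? The proof of Lemma 5 uses the tangent line $y=0$, which lies on the concave side of the parabola, so it does not apply to convex boundaries.
3. What is the best constant $\theta$? Ours comes from a closedness argument, and we have not estimated it.
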